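# Limits of randomized QR spectral clustering with many clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized algorithm of Damle, Minden and Ying samples $O(k\log k)$ rows of a spectral embedding, selects $k$ of them by column-pivoted QR, and labels the $n$ nodes using a polar factor. Its guarantee requires the embedding to lie within distance $\epsilon<2^{-k}/\sqrt n$ of the cluster indicator subspace. We study how far this can be relaxed for random errors, assuming comparable cluster sizes, a fixed oversampling factor above two, and $\log n\ll k\le e^{o(\sqrt{\log n})}$. For a uniformly random subspace whose principal angles to the indicators all have sine $\epsilon$, exact recovery fails with high probability for every fixed $\epsilon\in(1/\sqrt2,1)$. It succeeds for every fixed $\epsilon\in(0,1/\sqrt2)$ if the cluster sizes are slightly staggered. The lower bound extends to the dense stochastic block model with equal clusters. There the algorithm fails between one and two times the Kesten–Stigum threshold, although the eigenvectors it receives determine every label.

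Spectral clustering needs a rule that turns eigenvectors into labels. Damle, Minden and Ying [10] proposed a direct one, in which a column-pivoted QR factorization (CPQR) finds one representative of each cluster. Their analysis assumes a very accurate embedding. Their experiments, however, follow the information-theoretic limit of the stochastic block model (SBM). This suggests that the rule might succeed whenever a good rotation of the eigenvectors exists.

We show that with many clusters the randomized rule has a threshold of its own. Past that threshold, noisy representatives of distinct clusters are nearly linearly dependent, and CPQR prefers a second node from a cluster it has already visited. The main difficulty in the proof is that the representatives are chosen adaptively, so they do not form a matrix with independent columns.

## 1 Background and setup

The nodes $[n]$ are divided into $k$ clusters of sizes $a_jn/k$, so $\sum_ja_j=k$. Node $i$ lies in cluster $c(i)$. The columns of $W\in\mathbb R^{n\times k}$ are the normalized cluster indicators. Throughout, $n\to\infty$ and
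$$
\tfrac12\le a_j\le2,\qquad k/\log n\to\infty,\qquad (\log k)^2/\log n\to0. \tag{1}
$$
We consider two models for an embedding $V\in\mathbb R^{n\times k}$ with orthonormal columns.

**Definition 1 (Random subspace).** Fix $\epsilon\in(0,1)$. Let $Y$ be a uniformly random orthonormal $k$-frame orthogonal to the columns of $W$, and put $V=\sqrt{1-\epsilon^2}\,W+\epsilon Y$. Then $\|WW^T-VV^T\|=\epsilon$.

**Definition 2 (Dense SBM).** Let all $a_j=1$, and fix $q\in(0,1)$ and $\theta>1$. Edges appear independently, with probability $q$ between clusters and $p=q+\theta k\sqrt{q(1-q)/n}$ within them. The columns of $V$ are the top $k$ eigenvectors of the adjacency matrix $A$.

Here $\theta^2$ is the usual signal-to-noise ratio, and $\theta^2=1$ is the Kesten–Stigum threshold. The exact recovery parameter $(n/k)(\sqrt p-\sqrt q)^2/\log(n/k)$, whose critical value in [10] is one, tends to infinity.

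**Definition 3.** The sizes are *staggered* if no interval of length $k^{-1/5}$ contains more than $k^{5/6}$ of the $a_j$.

An arithmetic progression from $0.7$ to $1.3$, the profile of the unequal-size experiment in [10], is staggered. So is a progression from $1-k^{-1/30}$ to $1+k^{-1/30}$.

Theorem 1 proves failure on random subspaces for $\epsilon>1/\sqrt2$, and success for $\epsilon<1/\sqrt2$ with staggered sizes. Theorem 2 proves failure on the dense SBM for $1<\theta^2<2$.

### 1.1 Related work

The closest results are Lemma 2 and Theorem 2 of [10]. They use the worst-case conditioning of CPQR to find one pivot per cluster when $\epsilon<2^{-k}/\sqrt n$. Chen et al. [7] showed that orthonormal rows alone do not prevent bad conditioning, and Damle [9] proved strong bounds for a different pivot rule. CPQR is also studied as the successive projection algorithm [11, 3]. The guarantees there treat adversarial errors that are small compared with the cluster centers. At our threshold, the error in a typical row is as long as its center.

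Sharp SBM analyses of other rounding rules include Abbe et al. [1] and Zhang [16]. Chin et al. [8] study the Kesten–Stigum threshold for growing $k$. We know of no earlier sharp threshold for CPQR rounding under random errors with growing $k$.

We borrow several ideas. Huang and Tikhomirov [12] analyze Gaussian elimination by conditioning the unused rows on a convex set and grouping pivots into blocks. We do the same in Lemmas 1 and 2. Proposition 1 follows a resolvent along a moving spectral parameter, as in the method of random characteristics [14]. The outlier eigenvalues and overlaps in Section 2.7 are those of spiked Wigner matrices [4].

## 2 Algorithm

### 2.1 Preliminaries

Unmarked norms are Euclidean or spectral. Constants $c,C>0$ depend only on fixed parameters. An event has *high probability* if its probability is $1-o(1)$, and *overwhelming probability* if it is $1-k^{-\omega(1)}$. Besides standard concentration inequalities, we use the following facts.

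**(F1)** The map $B\mapsto(B^TB)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [2]. A Lipschitz scalar function applied to symmetric matrices keeps its Lipschitz constant in Frobenius norm.

**(F2)** Taking the triangular part of a $k\times k$ matrix increases its spectral norm by at most a factor $O(\log k)$ [5].

**(F3)** Gordon's inequality [15]: let $\Gamma,g,h$ have independent standard Gaussian entries, let $L$ be a fixed matrix, and let $w$ range over a compact set of unit vectors. Then
$$
\Pr\{\min_w\|Lw+\sigma\Gamma^Tw\|<y\}\le2\Pr\{\min_w(\|Lw+\sigma h\|-\sigma g^Tw)\le y\}.
$$

### 2.2 Algorithm statement

Fix $\gamma>2$ and $\delta\in(0,1)$. The SBM experiments in [10] use the following algorithm with $\gamma=5$.

1. Draw $N=\lceil\gamma k\log(k/\delta)\rceil$ nodes independently, with the leverage score probabilities $\|V_{i,:}\|^2/k$.
2. Select $k$ pivots among the sampled rows. Each pivot is the row farthest from the span of the earlier pivots.
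3. Compute the polar factorization $UH$ of the matrix whose columns are the pivots.
4. Give node $i$ the label $\arg\max_b|(VU)_{ib}|$.

The labels do not change if $V$ is scaled or multiplied on the right by an orthogonal matrix.

The following heuristic locates the threshold. Put
$$
\tau=\epsilon/\sqrt{1-\epsilon^2},\qquad\sigma=\tau/\sqrt k.
$$
For equal sizes, one rescaled row from each cluster gives approximately the matrix $I+\sigma\Gamma$, with $\Gamma$ standard Gaussian. Its eigenvalues fill a disk of radius $\tau$ about $1$. This disk reaches zero at $\tau=1$, which is $\epsilon=1/\sqrt2$.

### 2.3 Pivoting on a Gaussian mixture

Both models will reduce to the following one. Either $u=0$, or all $a_j=1$ and $u=k^{-1/2}\mathbf 1$. The second case accounts for the nearly constant top eigenvector of the SBM. Define
$$
\Pi=I-uu^T,\qquad d=\operatorname{rank}\Pi,\qquad
\mu_j=a_j^{-1/2}\big(\Pi+\sqrt{1+\tau^2}\,uu^T\big)e_j .
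$$
Let $\mathcal N_j$ be the law of $\mu_j+\sigma\Pi g$, with $g$ standard Gaussian. Let $\nu_j$ have density proportional to $\|x\|^2$ relative to $\mathcal N_j$.

We run CPQR on $N$ independent samples, of which $L_j$ belong to cluster $j$, where
$$
c\log k\le L_j\le C\log k. \tag{2}
$$
Their laws are $\mathcal N_j$ in the *plain mixture* and $\nu_j$ in the *weighted mixture*.

The density of $\nu_j$ has second moment $1+O(1/k)$. By Cauchy–Schwarz, an event involving $h$ samples therefore satisfies
$$
\Pr\nolimits_{\rm weighted}\le(1+C/k)^{h}\,\Pr\nolimits_{\rm plain}^{1/2}. \tag{3}
$$
In particular, overwhelming probability transfers from the plain mixture to the weighted one.

The $t$-th pivot is $v_t$, and its cluster is $j_t$. Let $P_t$ project onto $\{v_1,\dots,v_{t-1}\}^\perp$, and put $\rho_t=\|P_tv_t\|$. For $t\le d$, let $\bar P_t$ project onto
$$
E_t=\{u,v_1,\dots,v_{t-1}\}^\perp,\qquad r_t=\dim E_t=d-t+1.
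$$
Samples not chosen before step $t$ are *survivors*. The clusters in $S_t=\{j_1,\dots,j_{t-1}\}$ are *covered*, and $R_t=[k]\setminus S_t$. Step $t$ is a *repeat* if $j_t\in S_t$.

Let $\mathcal F_t$ record the indices and values of the first $t-1$ pivots, and put
$$
\mathcal K_t=\{x:\|P_sx\|\le\rho_s\text{ for all }s<t\}.
$$
Write $\kappa_{j,t}$ for the mass of $\mathcal K_t$ under the law of cluster $j$, and $\pi_{j,t}=\Pr\{j_t=j\mid\mathcal F_t\}$.

**Lemma 1.** *In either mixture, the following hold for $t\le d$.*

*(a) Given $\mathcal F_t$, the survivors are independent, with their original laws conditioned on $\mathcal K_t$. Given also $j_t=j$, the pivot has density $1_{\mathcal K_t}(x)\varphi(\|P_tx\|)$ relative to the law of cluster $j$, where $\varphi\le L_j/(\kappa_{j,t}\pi_{j,t})$.*

*(b) Under each conditional law in (a), $\bar P_tx$ has a density depending only on its norm, relative to $N(\bar P_t\mu_j,\sigma^2I_{E_t})$. This remains true given $(I-\bar P_t)x$.*

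*(c) Fix $h$ samples of cluster $j$. The probability that all survive to step $t$ and $\kappa_{j,t}\le y$ is at most $y^h$.*

*Proof.* Ties have probability zero. Once the earlier pivots are specified, the only restriction on each other sample is membership in $\mathcal K_t$. The probability that a given survivor beats the others depends on its value only through $\|P_tx\|$. This proves (a).

Orthogonal maps of $E_t$ preserve $\|x\|$ and every $\|P_sx\|$ with $s\le t$. Under $\mathcal N_j$, the components $\bar P_tx$ and $(I-\bar P_t)x$ are independent. This proves (b).

For (c), run CPQR without the $h$ samples. On the event in question the two runs have the same $\mathcal K_t$, and all $h$ samples lie in it. These samples are independent of the second run. ∎

Let $\hat m\in E_t$ be a unit vector in the direction of $\bar P_t\mu_j$. Part (b) gives a decomposition
$$
\bar P_tx=x_1\hat m+\beta\omega,\qquad\beta\ge0, \tag{4}
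$$
where $\omega$ is uniform on the unit sphere of $E_t\cap\hat m^\perp$ and independent of $(x_1,\beta,(I-\bar P_t)x)$.

**Lemma 2.** *In the weighted mixture, with high probability, the first $d$ pivots are unchanged by any perturbation that moves each sample by at most $n^{-1/20}$.*

*Proof.* Remove one sample $x$ and run CPQR. In that run, $\|P_tx\|^2$ is, under the plain law, the square of a Gaussian of variance $\sigma^2$ plus an independent term. So it lies within $y$ of $\rho_t^2$ with probability at most $C\sqrt y/\sigma$. By (3) and a union bound over samples and steps, with high probability each of the first $d$ winners leads by at least $k^{-12}$ in squared residual.

By Lemma 1(c), we may assume $\kappa_{j,t}\ge k^{-4}$ whenever cluster $j$ has a survivor. Fix $t$ and put $h=\lceil r_t/2\rceil$. Among $h$ independent Gaussian vectors in $E_t$ with covariance $\sigma^2I$, some vector is within $y$ of the span of the others with probability at most $h(y/\sigma)^h$, for $y\le\sigma$. The conditional probability that this happens for some $h$ projected survivors is therefore at most
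$$
(2Nk^4)^h\big(h(y/\sigma)^h\big)^{1/2}.
$$
For $y=k^{-20}$ this is $O(k^{-2})$. Otherwise $\bar P_t[v_t,\dots,v_{t+h-1}]$ has least singular value at least $k^{-21}$.

Apply this to consecutive blocks. The triangular QR factor of $\Pi[v_1,\dots,v_d]$ has norm $k^{O(1)}$ and has $O(\log k)$ diagonal blocks with inverses of norm $k^{O(1)}$. Back substitution gives $\sigma_{\min}([v_1,\dots,v_d])\ge k^{-C\log k}$.

A perturbation thus changes each squared residual along this pivot sequence by at most $k^{C\log k}n^{-1/20}$. By (1), this is $o(k^{-12})$. ∎

### 2.4 Analysis above the threshold

We first show that the residual $\rho_d$ is much larger than $\sigma$, because many samples compete at step $d$. We then show that, for $\tau>1$, this requires many repeats.

**Lemma 3.** *In the weighted mixture, $\rho_d\ge\sigma(\log k)^{1/4}$ with high probability.*

*Proof.* Put $\lambda=(\log k)^{1/4}$, and condition on $\mathcal F_t$ with $r=r_t=\lceil\log^2k\rceil$. Assume as before that $\kappa_{j,t}\ge k^{-4}$. By (3), each survivor has $\beta\ge\sigma\sqrt r/2$ in (4) with probability at least $1/2$.

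Fix a unit vector $w=w_1\hat m+w_\perp$ in $E_t$. Then
$$
w^Tx=w_1x_1+\beta\,w_\perp^T\omega ,
$$
and the second term has an independent symmetric sign. At least one of $|w_1|$ and $\|w_\perp\|$ exceeds $1/2$.

Given $\|\bar P_tx\|$, the law of $|x_1|$ is its law under the uniform measure on the sphere, reweighted by an increasing hyperbolic cosine. It is therefore stochastically larger than under the uniform measure. A coordinate of a uniform unit vector in dimension $r$ or $r-1$ exceeds $4\lambda/\sqrt r$ with probability at least $e^{-C\lambda^2}$. Hence
$$
\Pr\{|w^Tx|\ge\sigma\lambda\mid\mathcal F_t\}\ge\tfrac14e^{-C\lambda^2}\ge k^{-1/2}.
$$

Any $r-1$ survivors determine a unit vector $w\in E_t$ orthogonal to them. The probability that, for some such choice, every other survivor has $|w^Tx|<\sigma\lambda$ is at most $N^re^{-\sqrt k}=o(1)$. Apply this to $v_t,\dots,v_{d-1}$. ∎

**Proposition 1.** *If $\tau>1$, there is $c>0$ such that, in the weighted mixture, more than $(\log k)^c$ of the first $d$ steps are repeats with high probability.*

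*Proof.* Let $r_*=\lceil(\log k)^{c_0}\rceil$ and $M=\sqrt{r_*}$, with $c_0>0$ chosen in Step 5. We follow the process while $r_t\ge r_*$ and stop it if there are more than $M$ repeats. We drop the index $t$. Note that $r\le|R|\le r+M+1$.

*Step 1: a resolvent.* Put $m_l=\bar P\mu_l$ and $\eta=r^{-1/4}$. On $E$ define
$$
\Sigma=\sum_{l\in R}m_lm_l^T,\qquad G=(z+\Sigma)^{-1},\qquad s_l=1-m_l^TGm_l,
$$
where $z>-\lambda_{\min}(\Sigma)$ is the unique solution of
$$
\sigma^2\operatorname{tr}G=1-\eta. \tag{5}
$$
Initially $\Sigma\succeq I/2$ and $\sigma^2\operatorname{tr}\Sigma^{-1}=\tau^2d/k$. Hence $z\ge(\tau^2-1)/3$, and $s_l\ge z/(z+2)\ge2c_1$ for some $c_1=c_1(\tau)>0$. This is the only use of $\tau>1$.

We claim that with high probability $s_l\ge c_1$ for all $l\in R$ throughout. Stop also when this first fails. Until then,
$$
z\operatorname{tr}G=\sum_{l\in R}s_l-(|R|-r)\in[c_1r/2,\,r],\qquad\text{so}\quad z\asymp\sigma^2r. \tag{6}
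$$

*Step 2: the law of a pivot that is not a repeat.* By Lemma 1(c) and (2), we may assume $\kappa_{l,t}\ge k^{-3/L_l}\ge c$ for all $t$ and all $l\in R_t$. We may also discard steps that select some $j\in R$ with $\pi_{j,t}<r^{-3}$, at a total cost of $\sum_{r\ge r_*}2r^{-2}=o(1)$.

Condition on $\mathcal F_t$ and $j_t=j\in R$. Write $x=\bar Pv_t$ and $m=m_j$. Since $L_j\le r^{O(1)}$, the density of $x$ relative to $N(m,\sigma^2I)$ has $L^2$ norm $r^{O(1)}$. Thus an event of Gaussian probability $r^{-\omega(1)}$ still has probability $r^{-\omega(1)}$. We call such events negligible. Their probabilities sum to $o(1)$ over all $l\in R$ and all $r\ge r_*$.

Take orthonormal coordinates on $E$ with $x_1$ as in (4). By Lemma 1(b), the density of $x$ is a radial function times $e^{\|m\|x_1/\sigma^2}$. Integrating the functions $x_2$ and $x_1x_2$ by parts along rotations of the $(x_1,x_2)$ plane gives
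$$
\mathbb Ex_1=\|m\|\,\mathbb Ex_2^2/\sigma^2,\qquad
\mathbb Ex_1^2=\mathbb Ex_2^2+\|m\|\,\mathbb E[x_1x_2^2]/\sigma^2 .
$$
In these expectations we may replace $x_2^2$ by $\beta^2/(r-1)$, which is within $C\sigma^2r^{-1/2}\log r$ of $\sigma^2$ in $L^2$. Also $\|x_1\|_{L^2}\le\|m\|+C\sigma\log r$. Mixed second moments vanish by symmetry, so
$$
\mathbb E\,xx^T\succeq(1-Cr^{-2/5})(mm^T+\sigma^2I). \tag{7}
$$

*Step 3: one update.* For the same step, define
$$
\hat G=(z+\Sigma-mm^T)^{-1},\qquad h=m^T\hat Gm,\qquad D=x^T\hat Gx .
$$
Then $1+h=1/s_j\le1/c_1$ and $\|\hat G\|\le1/z$. Let $\tilde G$ be the next resolvent, on $E\cap x^\perp$, evaluated at the old $z$. The rank-one update formulas are
$$
G=\hat G-\frac{\hat Gmm^T\hat G}{1+h},\qquad
\tilde G=\hat G-\frac{\hat Gxx^T\hat G}{D}.
$$
By (5), (6) and concentration of Gaussian quadratic forms, outside a negligible event,
$$
D=1+h-\eta+O(r^{-2/5}),\qquad
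\|\hat Gx\|^2=\|\hat Gm\|^2+\sigma^2\operatorname{tr}\hat G^2+O(r^{-2/5}/z). \tag{8}
$$
Consequently
$$
\operatorname{tr}\tilde G-\operatorname{tr}G=-\frac{\sigma^2\operatorname{tr}\hat G^2}{1+h}+O(\eta/z).
$$
The trace prescribed by (5) changes by only $O(\eta/z)$. Interlacing and Cauchy–Schwarz give $\operatorname{tr}\tilde G^2=\operatorname{tr}\hat G^2+O(z^{-2})\asymp r/z^2$. Solving (5) for the new parameter $z'$ yields
$$
z-z'=\sigma^2\big((1+h)^{-1}+O(\eta)\big).
$$

For $l\in R\setminus\{j\}$, put
$$
b_l=m_l^T\hat Gm,\qquad y_l=m_l^T\hat Gx,\qquad w_l=b_l^2+\sigma^2\|\hat Gm_l\|^2 .
$$
We have $m_l^T\hat Gm_l\le1$. It follows that $|y_l|\le C$, that $\sigma^2\|\hat Gm_l\|^2\le C/r$, and that $\|\tilde Gm_l\|^2\le\|\hat Gm_l\|^2+C|y_l|/z$. The new value $s_l'$ therefore satisfies
$$
\begin{aligned}
s_l'-s_l&=\frac{y_l^2}{D}-\frac{b_l^2}{1+h}-(z-z')\|\tilde Gm_l\|^2\big(1+O(1/r)\big)\\
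&\ge\frac{y_l^2}{D}-\frac{w_l}{1+h}-\frac{C(\eta+|y_l|)}r\\
&\ge\frac{(1+c\eta)y_l^2-w_l}{1+h}-\frac{C\eta}r .
\end{aligned} \tag{9}
$$
The last line uses $D\le1+h-\eta/2$ and absorbs $C|y_l|/r$ by the arithmetic–geometric mean inequality. The gain $c\eta y_l^2$ is the reason for the offset $\eta$ in (5).

At a repeat, $R$ is unchanged and $\tilde G=G-Gxx^TG/(x^TGx)\preceq G$. The trace falls by at most $1/z$, so $|z-z'|=O(z/r)$ and $s_l'\ge s_l-C/r$. All repeats together lower $s_l$ by at most $CM/r_*=o(1)$.

*Step 4: summing the updates.* By (7), $\mathbb Ey_l^2\ge(1-Cr^{-2/5})w_l$. Outside a negligible event, $|y_l-b_l|\le\sigma\|\hat Gm_l\|\log r$, and hence
$$
|y_l^2-b_l^2|\le r^{-2/5}\sqrt{w_l}.
$$
Clipping $y_l^2$ to this interval changes its mean by at most $w_l/r$. So (9) becomes
$$
s_l'-s_l\ge\Delta_l+c\eta w_l-C\eta/r,
$$
where $\Delta_l$ has mean zero given $(\mathcal F_t,j_t)$ and $|\Delta_l|\le Cr^{-2/5}\sqrt{w_l}$.

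Consider a dyadic range $\bar r/2<r\le\bar r$. By Hoeffding's lemma,
$$
\exp\Big(-\bar r^{1/2}\sum\Delta_l-C\bar r^{1/5}\sum w_l\Big)
$$
is a supermartingale, where the sums run over the steps so far in this range to which (9) applies. With probability at least $1-e^{-\bar r^{1/4}}$, all partial sums thus obey
$$
\sum\Delta_l\ge-C\bar r^{-3/10}\sum w_l-\bar r^{-1/4}.
$$
The drift $c\eta\sum w_l$ absorbs the first term. Hence $s_l$ falls by at most $C\bar r^{-1/4}$ in this range, apart from repeats.

Take a union bound over the at most $2\bar r$ uncovered clusters and over the dyadic ranges. The total fall is $O(r_*^{-1/4})<c_1$, which proves the claim of Step 1.

*Step 5: the last pivots.* Let $t$ be the step with $r=r_*$. By (6), at least $c_1r/4$ eigenvalues of $\Sigma$ are at most $4z/c_1\le C\sigma^2r$. Let $F\subset E_t$ be the span of their eigenvectors.

Each $\mu_l$ with $l\in R_t$ has projection of norm $O(\sigma\sqrt r)$ on $F$. With high probability so does every sample of these clusters, because there are $r^{O(1)}$ such samples and $\kappa_{l,t}\ge c$.

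Suppose the first $d$ steps contain at most $M$ repeats. The matrix $X=P_t[v_t,\dots,v_d]$ has $r$ columns, in a space of dimension at most $r+1$. Remove the $F$-components of the columns that come from $R_t$. This changes $X$ by at most $C\sigma r$ and leaves rank at most $r+1-\dim F+M$. So at least $c_1r/5$ singular values of $X$ are at most $C\sigma r$.

The triangular factor of $X$ is $\operatorname{diag}(\rho_t,\dots,\rho_d)\,T$. The pivot rule makes the $\rho_s$ nonincreasing, and it makes $T$ unit triangular with entries bounded by one. Thus $\sigma_i(T)\le\sigma_i(X)/\rho_d$ and $\|T\|\le r$, giving
$$
1=\det T\le r^r\,(C\sigma r/\rho_d)^{\lceil c_1r/5\rceil}.
$$
Therefore $\rho_d\le C\sigma r_*^{1+5/c_1}$. Choose $c_0$ so that $c_0(1+5/c_1)=1/5$. Then $\rho_d\le C\sigma(\log k)^{1/5}$, an event of probability $o(1)$ by Lemma 3. ∎

The polar factorization cannot repair this many repeats, because nearly every pivot receives its own label.

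**Lemma 4.** *In either mixture, the following has overwhelming probability. For every matrix $B$ formed from $k$ of the samples, $H=(B^TB)^{1/2}$ satisfies*
$$
H_{aa}\ge\max_{b\ne a}|H_{ba}|+c
$$
*for all but $C\log\log k$ indices $a$.*

*Proof.* By (3), it suffices to treat the plain mixture. Fix the $k$ samples and write $B=B_0+\sigma\Pi\Gamma$. Here $\|B_0\|_F^2\le Ck$ and $\|B_0\|^2\le C\log k$.

For a unit vector $x$, put $y=\sigma\Pi\Gamma x$. Then $\mathbb E\,y^TBx=\sigma^2d\ge c$, and $\mathbb E\|y\|^2$ and $\mathbb E\|B^Ty\|^2$ are at most $C$. Cauchy–Schwarz for the form $H$ gives
$$
(y^TBx)^2\le(x^THx)\,\|y\|\,\|B^Ty\|.
$$
Taking square roots and expectations, we obtain $\mathbb EH\succeq c_2I$ for a constant $c_2>0$.

If columns $a$ and $b$ share a cluster, then $\mathbb EH_{aa}=\mathbb EH_{bb}$. Testing with $e_a\pm e_b$ gives $\mathbb EH_{aa}-|\mathbb EH_{ba}|\ge c_2$.

Otherwise, let $j$ be the cluster of $a$. Change the sign of row $j$ and of every column from cluster $j$. This changes the sign of $H_{ba}$, and it produces the same model with $u_j$ replaced by $-u_j$. That replacement moves $B$ by $O(\sqrt{\log k/k})$ in expected Frobenius norm. By (F1), $\mathbb EH_{ba}=o(1)$.

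Now fix distinct $a_1,\dots,a_h$, indices $b_i\ne a_i$, and signs. The sum $\sum_i(H_{a_ia_i}\pm H_{b_ia_i})$ has mean at least $(c_2-o(1))h$ and is $2\sigma\sqrt h$-Lipschitz in $\Gamma$. It falls below $c_2h/2$ with probability at most $e^{-chk}$. Including the choice of samples, there are at most
$$
\binom Nk(2k^2)^h\le e^{Ck\log\log k}(2k^2)^h
$$
such sums. Take $h$ to be a large constant times $\log\log k$. ∎

### 2.5 Analysis below the threshold

Here $u=0$ and $\tau<1$. We compare the pivots with a matrix of independent columns,
$$
B=\Lambda+\sigma\Gamma,\qquad\Lambda=\operatorname{diag}(a_j^{-1/2}),\qquad b_j=\mu_j+\sigma g_j .
$$
For $S\subset[k]$, let $P_S$ project onto $\{b_j:j\in S\}^\perp$. Put $\alpha_S=\sigma^2\sum_{j\in S}a_j\le\tau^2$ and $\vartheta=(1-\tau^2)/10$.

**Lemma 5.** *Each of (a), (b) and (c) has probability at least $1-e^{-ck}$.*

*(a) The singular values of $B$ lie in $[c,C]$, and $(P_S)_{ll}\ge c$ for all $S$ and all $l\notin S$.*

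*(b) For a fixed $S$, all $l\notin S$ and all $j\in S$,*
$$
(P_S)_{ll}\ge1-\alpha_S-\vartheta,\qquad\|P_S\mu_j\|^2\le\sigma^2(k-|S|)+\vartheta .
$$

*(c) Both factors of the polar factorization $B=UH$ have diagonal entries at least $c_3$ and off-diagonal entries of magnitude at most $c_3/2$, for a constant $c_3>0$.*

*Moreover, there are deterministic numbers $y_S\in[c,1]$ such that, for nonempty $I\subset[k]\setminus S$ and $\eta>0$,*
$$
\Pr\Big\{\text{(a) holds and }\Big|\frac1{|I|}\sum_{l\in I}(P_S)_{ll}-y_S\Big|>\eta\Big\}\le2e^{-ck|I|\eta^2}. \tag{10}
$$

*Proof.* Apply (F3) to the unit vectors $w$ supported on $S\cup\{l\}$ with $\|w_S\|^2\ge\alpha_S+\vartheta$. Restrict $\Lambda$ to $S$ and put $f=\Lambda w_S+\sigma h$. For any fixed $\xi>0$, with probability $1-e^{-ck}$,
$$
\|\sigma\Lambda^{-1}g_S\|,\ \|\sigma\Lambda^{-1}h\|\le\sqrt{\alpha_S}+\xi,\qquad
\sigma^2|g_S^T\Lambda^{-1}h|,\ \sigma|g_l|\le\xi .
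$$
Since $w_S=\Lambda^{-1}(f-\sigma h)$, these bounds imply
$$
\sigma g^Tw\le(\tau+\xi)\|f\|+2\xi,\qquad\|w_S\|\le\sqrt2\|f\|+\sqrt{\alpha_S}+\xi .
$$
For small $\xi$ we get $\|f\|-\sigma g^Tw\ge c$. Hence $\|B_{:,S}^Tw\|\ge c$ for all these $w$.

Taking $S=[k]$, with no extra index $l$, bounds $\sigma_{\min}(B)$. The bound on $\|B\|$ is standard. For $l\notin S$, some unit vector supported on $S\cup\{l\}$ is annihilated by $B_{:,S}^T$. It must have $w_l^2\ge1-\alpha_S-\vartheta$, which gives the first bound in (b). The choices $S=[k]\setminus\{l\}$ and monotonicity in $S$ complete (a).

For $j\in S$ we have $\|P_S\mu_j\|=\sigma\|P_Sg_j\|\le\sigma\|P_{S\setminus\{j\}}g_j\|$. A $\chi^2$ tail bound completes (b).

On (a), $P_S$ is the function $(1-x/c)_+$ applied to $(B_{:,S}B_{:,S}^T)^{1/2}$. By (F1), the latter matrix function is $C\sigma$-Lipschitz in $\Gamma$. Its diagonal entries outside $S$ have a common mean $y_S$, because those rows of $B_{:,S}$ are exchangeable. Gaussian concentration gives (10).

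For (c), fix $s_0\in(0,1)$ and define
$$
U'=\frac2\pi\int_{s_0}^\infty(BB^T+s^2)^{-1}B\,ds .
$$
On (a), $\|U-U'\|\le Cs_0$. By (F1), $H$ is Lipschitz in $B$. So is $U'$, as one sees by applying $\frac2\pi\arctan(x/s_0)$ to the symmetric dilation of $B$. The entries of both matrices therefore concentrate about their means. Off-diagonal means vanish, since conjugation by diagonal sign matrices preserves the law of $B$. Also $H_{jj}\ge\sigma_{\min}(B)$.

Finally, let $K=(BB^T-b_jb_j^T+s^2)^{-1}$, which is independent of $g_j$. The $(j,j)$ entry of the integrand is
$$
\frac{a_j^{-1/2}K_{jj}+\sigma e_j^TKg_j}{1+b_j^TKb_j}.
$$
The first term is nonnegative, and on (a) it is at least $c$ for $s\in[1,2]$. The second has expected magnitude at most $\sigma/s^2$. So $\mathbb EU'_{jj}\ge c-\sigma/s_0$, with $c$ independent of $s_0$. Choose $s_0$ small. ∎

**Proposition 2.** *Let $u=0$ and $\tau<1$, and let the sizes be staggered. In either mixture, with overwhelming probability, CPQR selects one pivot from each cluster. When the pivots are ordered by cluster, each diagonal entry of either polar factor exceeds the magnitude of all its off-diagonal entries by a positive constant.*

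*Proof.* By (3), it suffices to treat the plain mixture. We couple the pivot matrix $B^*$, ordered by cluster, with $B$ so that $\|B^*-B\|=o(1)$. Both polar factors are uniformly continuous on matrices with singular values in a fixed compact subset of $(0,\infty)$. Lemma 5(a,c) then finishes the proof.

Put $\ell=\log^2k$, $\eta=k^{-1/5}$ and $w=\lceil k^{0.98}\rceil$, and let $P_s=I$ for $s\le1$. By Lemma 1 and Gaussian tail bounds, the following hold at every step with overwhelming probability. We have $\pi_{j_t,t}\ge e^{-\ell}$, and $\kappa_{j,t}\ge e^{-\ell}$ for each cluster with a survivor. In the notation (4), each survivor $x$ of cluster $j$ satisfies
$$
\big|x_1-\|P_t\mu_j\|\big|+|\beta-\sigma\sqrt{r_t}|\le C\sigma\ell,\qquad
\|P_tx\|^2=\|P_t\mu_j\|^2+\sigma^2r_t+O(\sigma\ell). \tag{11}
$$

*Step 1: the coupling.* Before the first repeat, write $v_t=\mu_{j_t}+\sigma g_t^*$. Given the past and $j_t$, construct $g_{j_t}$ in three orthogonal pieces.

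- On the range of $I-P_{t-w}$, use a standard Gaussian maximally coupled with that component of $g_t^*$.
- On the range of $P_{t-w}-P_t$, and along $\hat m$, use new independent Gaussians.
- On $E_t\cap\hat m^\perp$, use the pivot's direction $\omega$ and an independent $\chi_{r_t-1}$ length.

By (4), $g_{j_t}$ is standard Gaussian given the past and $j_t$. If a repeat occurs, draw the remaining columns independently. Then $\Gamma$ is a standard Gaussian matrix.

Put $f_t=P_t(v_t-b_{j_t})$. By (11), $\|f_t\|\le C\sigma\ell$. If $r_t\ge\sqrt k$ and $\|P_t\mu_{j_t}\|\ge c$, the shared direction $\omega$ gives
$$
f_t=\xi_tP_t\mu_{j_t}+\xi_t'\,\sigma P_tg_{j_t},\qquad|\xi_t|,|\xi_t'|\le Ck^{-1/4}\ell .
$$
In the orthonormal basis $q_1,\dots,q_k$ produced by CPQR, the matrices $[P_t\mu_{j_t}]_t$ and $[\sigma P_tg_{j_t}]_t$ are triangular parts of matrices of bounded norm. The columns $f_t$ with $r_t<\sqrt k$ have total Frobenius norm $O(k^{-1/4}\ell)$. By (F2), therefore, $\|[f_t]_t\|\le\eta$ over any initial run of steps with no repeat and with $\|P_t\mu_{j_t}\|\ge c$.

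The vectors $b_{j_s}+f_s$ for $s<t$ span the same space as the first $t-1$ pivots. Lemma 5(a) then gives
$$
\|P_t-P_{S_t}\|\le C\eta, \tag{12}
$$
which in turn gives $\|P_t\mu_l\|\ge c$ for $l\in R_t$. By induction, (12) holds up to and including the first repeat.

*Step 2: there are few possible covered sets.* Apply (10) with a union bound over at most $4^k$ pairs $(S,I)$. For every $S$, all but $K=\lceil C\eta^{-2}\rceil$ indices $l\notin S$ satisfy
$$
|(P_S)_{ll}-y_S|\le\eta. \tag{13}
$$
Suppose there is no repeat before step $t$. Group the steps $s<t$ by the value of $\lfloor y_{S_s}/\eta\rfloor$. Call a cluster exceptional if it violates (13) at the first step of some group. There are $O(\eta^{-3})$ exceptional clusters. If $j_s$ is not exceptional, monotonicity of the projectors gives $(P_{S_s})_{j_sj_s}\le y_{S_s}+2\eta$.

Let $a_s^*$ be the $(K+1)$-st smallest $a_l$ with $l\in R_s$, or $2$ if there is none. It is nondecreasing in $s$. If $|R_s|>K$, one of the $K+1$ smallest uncovered clusters satisfies (13). The pivot beats the samples of that cluster. So by (11) and (12), a nonexceptional $j_s$ has
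$$
a_{j_s}\le a_s^*+C\eta\le a_t^*+C\eta .
$$
This is trivial if $|R_s|\le K$.

Thus $S_t$ omits at most $K$ clusters with $a_l<a_t^*$, and it contains $O(\eta^{-3})$ clusters with $a_l>a_t^*+C\eta$. By staggering, only $O(k^{5/6})$ clusters lie in between. Hence $S_t$ belongs to a deterministic family of at most $\exp(Ck^{5/6})$ sets.

*Step 3: there are no repeats.* With overwhelming probability, Lemma 5(b) holds on this whole family. For the smallest uncovered cluster $l$,
$$
\|P_{S_t}\mu_l\|^2\ge\frac{1-\tau^2-\vartheta+\sigma^2\sum_{j\in R_t}a_j}{a_l}\ge\sigma^2r_t+4\vartheta .
$$
Every covered cluster has $\|P_{S_t}\mu_j\|^2\le\sigma^2r_t+\vartheta$. By (11) and (12), step $t$ is not a repeat. By induction, no step is.

*Step 4: components along early pivots.* Apply (10) with $|I|=1$ on the same family. For all $s$ and all $l\in R_s$,
$$
\|P_s\mu_l\|^2=y_{S_s}/a_l+O(k^{-1/12}),\qquad\text{and so}\qquad a_{j_s}\le a_l+Ck^{-1/12}.
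$$
If $s<t-w$, then more than $w$ of the $a_j$ lie in $[a_{j_s}-Ck^{-1/12},\,a_{j_t}+Ck^{-1/12}]$. Staggering forces $a_{j_t}-a_{j_s}\ge k^{-0.06}$. Hence
$$
\|P_s\mu_{j_t}\|^2+\sigma^2r_s\le\rho_s^2-ck^{-0.06}\qquad(s<t-w).
$$
This condition is determined by $\mathcal F_t$ and $j_t$, and it implies $\mathcal N_{j_t}(\mathcal K_{t-w}^c)\le e^{-\sqrt k}$.

By Lemma 1(a), the pivot's density is $1_{\mathcal K_{t-w}}$ times a function of $P_{t-w}x$ bounded by $e^{3\ell}$. So $(I-P_{t-w})g_t^*$ is within $e^{-\sqrt k/2}$ of a standard Gaussian in total variation. All the maximal couplings of Step 1 therefore succeed with overwhelming probability.

*Step 5: components along recent pivots.* It remains to bound the band matrix with entries $\sigma q_s^T(g_t^*-g_{j_t})$ for $t-w\le s<t$. A block of $w$ consecutive columns meets at most $2w$ rows. For a fixed unit vector $y$ on those rows, put $\bar y_t=\sum_{s=t-w}^{t-1}y_sq_s$. The density bound gives
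$$
\mathbb E\big[e^{(\bar y_t^Tg_t^*)^2/4}\mid\mathcal F_t,j_t\big]\le\sqrt2\,e^{3\ell}.
$$
So the sum of $(\bar y_t^Tg_t^*)^2$ over the block is at most $16w\ell$, except with probability $e^{-w\ell/2}$. The same holds for $g_{j_t}$.

A net of $5^{2w}$ vectors bounds the norm of each block by $C\sigma\sqrt{w\ell}=o(1)$. Alternate blocks have disjoint rows and columns, so the band matrix has norm $o(1)$. Together with Steps 1 and 4, this proves $\|B^*-B\|=o(1)$. ∎

**Remark 1.** Step 1 does not use staggering. For exactly equal sizes, covered clusters have $\|P_S\mu_j\|^2\le\operatorname{dist}(e_j,\mathbb Rb_j)^2=\tau^2/(1+\tau^2)+o(1)$. Uncovered clusters have $\|P_S\mu_l\|^2\ge1-\tau^2-o(1)$, because $\vartheta$ in Lemma 5 can be any small constant. Hence there is one pivot per cluster with high probability when $\epsilon<(\sqrt5-1)/2$.

### 2.6 Connections to random subspaces

For an orthogonal matrix $O$, let $X_i$ denote the rows of $\sqrt{n/(k(1-\epsilon^2))}\,VO$.

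**Lemma 6.** *Suppose $\max_i\|X_i\|\le C$ with high probability. Suppose also that every fixed set $I$ of at most $k^3$ rows can be coupled with independent $x_i\sim\mathcal N_{c(i)}$ so that $\max_{i\in I}\|X_i-x_i\|\le n^{-1/20}$ with high probability, uniformly in $I$.*

*Then the algorithm can be coupled with the weighted mixture so that, with high probability, corresponding samples are within $n^{-1/20}$ and the first $d$ pivots agree. If $\tau>1$, then with high probability at least $(\log k)^c$ clusters have no pivot, and two nodes of one cluster receive different labels.*

*Proof.* Implement step 1 of the algorithm by proposing uniform nodes and accepting node $i$ with probability $\|X_i\|^2/k$. With high probability, $k^3$ proposals suffice and they are distinct. Using $\min(1,\|x_i\|^2/k)$ instead changes no decision, with high probability.

Up to total variation $o(1)$, the accepted $x_i$ are independent, with laws $\nu_j$ given their clusters. Each cluster has probability between $1/(2k)$ and $2/k$. Since $\gamma>2$, Chernoff bounds give (2). Lemma 2 proves the first assertion.

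If $\tau>1$, Proposition 1 shows that the pivots occupy at most $k-(\log k)^c$ clusters. The label of pivot $a$ is $\arg\max_b|H_{ba}|$. By Lemma 4 and (F1), the pivots receive at least $k-C\log\log k$ distinct labels. So two pivots in one cluster receive different labels. ∎

**Theorem 1.** *Assume (1), and run the algorithm of Section 2.2 on the random subspace of Definition 1.*

*(a) If $\epsilon>1/\sqrt2$, there is $c>0$ such that, with high probability, at least $(\log k)^c$ clusters have no pivot and exact recovery fails.*

*(b) If $\epsilon<1/\sqrt2$ and the sizes are staggered, then with high probability the output is exactly the true partition.*

*Proof.* Let $\Gamma\in\mathbb R^{n\times k}$ be standard Gaussian, put $\bar\Gamma=(I-WW^T)\Gamma$, and realize $Y$ as $\bar\Gamma(\bar\Gamma^T\bar\Gamma)^{-1/2}$. With high probability, $\bar\Gamma^T\bar\Gamma/n-I$ and all rows of $WW^T\Gamma$ have norm at most $n^{-1/2+o(1)}$.

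Take $O=I$ and $u=0$. Every $X_i$ is then within $n^{-1/2+o(1)}$ of $x_i=\mu_{c(i)}+\sigma\Gamma_{i,:}^T$, and all rows have bounded norm because $k\gg\log n$. Lemma 6 proves (a).

For (b), combine Lemma 6 with Proposition 2. The bounds on $H$ give each pivot its own label. The polar factor computed from the $X_i$ is within $o(1)$ of the factor $U$ computed from the $x_i$.

If node $i$ is not a pivot, then $U$ is also obtained by deleting its proposal, if any, and using the first $N$ or $N-1$ accepted nodes. Both candidate matrices are independent of $x_i$. A union bound over these nodes gives
$$
\|U^T(x_i-\mu_{c(i)})\|_\infty\le C\sigma\sqrt{\log n}=o(1).
$$
By Proposition 2, the entry of $U^T\mu_{c(i)}$ belonging to the pivot of cluster $c(i)$ exceeds the others in magnitude by a constant. So node $i$ receives that pivot's label. ∎

### 2.7 Connections to the SBM

We need two more published results.

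**(F4)** The isotropic semicircle law [6, Theorem 2.15 and (2.33)]. Let $Z$ be symmetric, with independent centered entries on and above the diagonal. Suppose the variances are comparable to $1/n$ and sum to one in each row, and $\sqrt nZ_{ij}$ is uniformly bounded. Let $\mathsf g(\lambda)$ be the root of $\mathsf g+1/\mathsf g=\lambda$ with $|\mathsf g|<1$. For fixed $\xi,D>0$ and deterministic unit vectors $v,w$, with probability at least $1-n^{-D}$ we have $\|Z\|\le2+o(1)$ and
$$
|v^T(\lambda-Z)^{-1}w-\mathsf g(\lambda)v^Tw|\le n^{-1/2+\xi}
$$
throughout any fixed compact subset of $\{\operatorname{Re}\lambda>2\}$.

**(F5)** Yurinskii's coupling [13, Chapter 10]. A sum of independent centered vectors $\xi_l\in\mathbb R^k$ can be coupled with a Gaussian of the same mean and covariance so that their distance exceeds $3y$ with probability at most $Cb(1+|\log b|/k)$. Here $b=ky^{-3}\sum_l\mathbb E\|\xi_l\|^3$.

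**Theorem 2.** *Assume (1), and let $V$ come from the dense SBM of Definition 2. The following hold with high probability.*

*(a) For every fixed $\theta>1$, $\|WW^T-VV^T\|=1/\theta+o(1)$. There is an orthogonal $O$ with $\arg\max_b|(VO)_{ib}|=c(i)$ for every node. Thresholding the off-diagonal entries of $VV^T$ at $k(1-\theta^{-2})/(2n)$ also recovers the partition exactly.*

*(b) If $1<\theta^2<2$, the algorithm of Section 2.2 leaves at least $(\log k)^c$ clusters without a pivot, for some $c>0$, and fails to recover the partition.*

*Proof.* Put $\epsilon=1/\theta$ and $u=k^{-1/2}\mathbf 1$, so that $\tau^2=1/(\theta^2-1)$. Write $\zeta$ for $n^{-1/2+o(1)}$, which absorbs powers of $k$ by (1). The estimates leading to (15) each hold with probability at least $1-n^{-10}$.

Let $s=\sqrt{nq(1-q)}$ and $Z=(A-\mathbb EA)/s$. Then
$$
(A+pI)/s=Z+W\Theta W^T,\qquad\Theta=\theta I+(qn/s)uu^T .
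$$
Adding independent diagonal entries $\pm n^{-1/2}$ and rescaling changes $Z$ by $O(n^{-1/2})$ in norm and gives a matrix covered by (F4). So the conclusion of (F4) holds for $Z$.

Put $\lambda_0=\theta+1/\theta$ and $\mathcal R=(\lambda_0-Z)^{-1}$. By (F4) and Cauchy's estimate for derivatives,
$$
W^T\mathcal RW=\theta^{-1}I+O(\zeta),\qquad W^T\mathcal R^2W=\tau^2I+O(\zeta).
$$
Likewise, each row of $(\lambda-Z)^{-1}W$, and of its derivative in $\lambda$, is $O(\zeta)$ near $\lambda_0$.

*Eigenvalues.* We have $(Z+\theta WW^T-\lambda_0)\mathcal RW=O(\zeta)$. So $Z+\theta WW^T$ has $k$ eigenvalues $\lambda_0+O(\zeta)$, and its others are at most $2+o(1)$. By rank-one interlacing, the eigenvalues $\lambda_2,\dots,\lambda_k$ of $Z+W\Theta W^T$ are $\lambda_0+O(\zeta)$.

*Eigenvectors.* The top eigenvector $\psi_1$ is within $O(n^{-1/2})$ of $n^{-1/2}\mathbf 1$, by the Davis–Kahan theorem. Substituting this into the eigenvalue equation for $A$, and using concentration of degrees, shows that every entry of $\psi_1$ is $n^{-1/2}+O(\zeta^2)$.

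For $2\le a\le k$ we have $\psi_a=(\lambda_a-Z)^{-1}Wy_a$, where $y_a=\Theta W^T\psi_a$ has bounded norm. Thus $\Theta^{-1}y_a=y_a/\theta+O(\zeta)$, which implies $u^Ty_a=O(\zeta)$. Orthonormality of the $\psi_a$ gives $\tau^2y_a^Ty_b=\delta_{ab}+O(\zeta)$.

Hence $[u,\tau y_2,\dots,\tau y_k]$ is within $O(\zeta)$ of an orthogonal matrix $O^T$. It follows that $W^TVO=uu^T+\sqrt{1-\theta^{-2}}\,\Pi+O(\zeta)$, which gives the projector distance in (a). Row by row,
$$
(VO)_{i,:}=n^{-1/2}u^T+\tau^{-1}(\mathcal RW)_{i,:}\Pi+O(\zeta^2). \tag{14}
$$

*Independent rows.* Fix a set $I$ of at most $k^3$ nodes, with complement $J$. Put $F=(\lambda_0-Z_{JJ})^{-1}W_{J,:}$. The Schur complement identities are
$$
(\mathcal RW)_{I,:}=\mathcal R_{II}(W_{I,:}+Z_{IJ}F),\qquad
F=(\mathcal RW)_{J,:}-\mathcal R_{JI}\mathcal R_{II}^{-1}(\mathcal RW)_{I,:}.
$$
By (F4), $\mathcal R_{II}$ is $\theta^{-1}$ times the identity, up to $O(\zeta)$. The second identity shows that $F$ has rows of norm $O(\zeta)$ and that $F^TF$ is $\tau^2$ times the identity, up to $O(\zeta)$. The first identity and (14) give
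$$
X_i=\mu_{c(i)}+\sqrt{n/k}\;\Pi F^TZ_{Ji}+O(\zeta),\qquad i\in I. \tag{15}
$$
The entries of $Z_{JI}$ are independent of one another and of $F$. They are bounded by $Cn^{-1/2}$ and have variance $(1+O(\zeta))/n$.

First take $|I|=2$ and apply the Hoeffding and Hanson–Wright inequalities to (15). Since $k\gg\log n$, a union bound gives, for all $i\ne i'$,
$$
\|X_i\|\le C,\qquad\|X_i-e_{c(i)}\|_\infty=o(1),\qquad X_i^TX_{i'}=1_{\{c(i)=c(i')\}}+o(1).
$$
This completes (a).

For general $I$, condition on $F$. Each $\sqrt{n/k}\,F^TZ_{Ji}$ is a sum of at most $n$ independent centered vectors of norm $O(\zeta)$. Its covariance is $\sigma^2$ times the identity, up to $O(\zeta)$. Apply (F5) independently to each row, with $y=n^{-1/10}$. The total failure probability is $n^{-1/5+o(1)}$, and correcting the covariances moves the Gaussians by $O(\zeta)$.

The hypotheses of Lemma 6 follow. Since $\tau>1$ exactly when $\theta^2<2$, this proves (b). ∎

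## 3 Discussion and conclusion

Under (1), for random subspaces with staggered sizes, the tolerance $2^{-k}/\sqrt n$ of [10] can be raised to any constant below $1/\sqrt2$ and to none above it. The same obstruction defeats the algorithm on the dense SBM, at parameters where exact recovery from the eigenvectors is easy. It does not come from exponential ill-conditioning of CPQR, which the proof of Lemma 2 excludes for the first $d$ pivots. Maximizing the residual simply stops favoring uncovered clusters.

Several questions remain open. We expect $1/\sqrt2$ to be the threshold for exactly equal sizes too, and $\theta^2=2$ to be the threshold for the SBM. In those cases we have proved only the lower bound and, for random subspaces, Remark 1. Our proofs do not cover the deterministic algorithm, which pivots over all $n$ rows, and they do not quantify the number of misclassified nodes. Finally, the results are asymptotic in $k$, so they do not conflict with the sparse experiments of [10] at $k=7$ and $k=9$.
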